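# Sampling From a Manifold of Nearly Proportional Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact conditional test of an exponential family needs samples from the manifold of data sets with the observed sufficient statistic. We treat Neyman's smooth models on a compact $d$-dimensional manifold, with $D$ parameters and $n$ observations. If $d\ge3$ and $C\le D\le n/(C\log n)$, a projected Metropolis walk started at the data produces a nearly conditionally independent copy in polynomially many steps. The upper limit on $D$ is optimal up to the logarithm. On surfaces two further logarithms suffice, and Neyman's original model with a growing number $m$ of moments is covered when $n\ge Cm^2\log^3n$. We also prove a Poincaré inequality for the conditional distribution, and show that one connected component carries almost all of its mass.

## 1. Introduction

Conditioning on a sufficient statistic removes the unknown parameters from a goodness of fit problem. The price is that one must sample from a level set of the statistic. Diaconis, Holmes and Shahshahani (2013) showed how to find the conditional density on this manifold and how to build Markov chains that preserve it. They left open whether such chains get everywhere, and how long they must be run.

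These questions matter most when the model is large, since the usual asymptotic calibrations then fail (Portnoy, 1988). The manifold is cut out by a great many oscillating equations and might be expected to fall into pieces. We show that for smooth models it can be sampled almost up to the point where there are more equations than unknowns. Two examples indicate the scope.

**Example 1A: Spheres and Tori.** Let $e_1,\dots,e_D$ be the first $D$ nonconstant spherical harmonics, or Fourier modes, on a sphere or torus of dimension $d\ge2$. For densities proportional to $\exp\sum\theta_\alpha e_\alpha$, the conditional distribution lives on
$$\Big\{(x_1,\dots,x_n):\ \sum_i e_\alpha(x_i)=t_\alpha,\ 1\le\alpha\le D\Big\}.$$
There are $dn$ unknowns, so no level set is regular when $D>dn$. We prove polynomial mixing for $D$ up to $cn/\log n$ when $d\geq 3$, and up to $cn/\log^3n$ when $d=2$.

**Example 1B: Many Moments.** Neyman's model on $[0,1]$ has a polynomial of degree $m$ as its log density. The manifold is defined by the first $m$ power sums. We prove polynomial mixing for large $m$ and $n\ge Cm^2\log^3n$. The square is natural here. By a theorem of Bernstein (1937), no $n$ points have the first $m$ moments of the uniform distribution unless $n\ge cm^2$.

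### Related Literature

Smooth models on manifolds go back to Giné (1975) and Beran (1979). Models of growing dimension are studied by Barron and Sheu (1991) and Fan (1996). Lindqvist and Taraldsen (2005) sample conditional distributions by transforming unconditional ones, and Barber and Janson (2022) condition on approximately sufficient statistics.

Our walk is a variant of that of Zappa, Holmes-Cerfon and Goodman (2018). General rates for such algorithms assume something like positive curvature (Mangoubi and Smith, 2018) or a functional inequality on the manifold (Jeon, Muehlebach and Tao, 2025). Here that inequality is what must be proved. Sharp rates are known for Kac's walk and its relatives, which have a few special conserved quantities; see Caputo (2008) and Jain and Mizgerd (2026). We know of no earlier mixing bound for the manifolds of Examples 1A and 1B with a growing number of constraints.

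Level sets of power sums in $\mathbb R^n$ are connected up to permutations, by work of Arnold, Givental and Kostov (see Kostov, 1989). That theory is special to one variable. The level set $t=0$ in Example 1A consists of spherical designs or of stealthy configurations, whose topology is listed as an open problem in Lachièze-Rey (2025). Our results concern the level set through random data, and do not cover this particular one.

The proof has two new steps. The manifold has some negative curvature, so the criterion of Bakry and Émery (1985) does not apply. Section 3 shows that for *symmetric* functions the Hessian term in Bochner's formula outweighs the curvature. This gives fast relaxation inside each piece of the manifold, but does not count the pieces. Section 4 shows that there is essentially one, by removing the constraints one at a time. The outcome is a weak Poincaré inequality in the sense of Röckner and Wang (2001). Huang, Mohanty, Rajaraman and Wu (2025) use such inequalities, along a different interpolation, to sample spin glasses. Section 2 gives the statements and tools, and Section 5 treats the walk and the resulting tests.

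## 2. Definitions and Tools

### 2.1 The Model and Its Fibers

Let $X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$, with normalized volume $dy$. Let $\Gamma$ be a compact group of isometries, possibly trivial. Let $e_1,e_2,\dots$ be an orthonormal basis of the $\Gamma$-invariant functions of mean zero, with $-\Delta e_\alpha=\lambda_\alpha^2e_\alpha$ and $0<\lambda_1\le\lambda_2\le\cdots$. The *smooth model* of dimension $D$ is the family $p_\theta\propto\exp\sum_{\alpha\le D}\theta_\alpha e_\alpha$. Put
$$L=\max(\lambda_D,3),\qquad K=\begin{cases}L^d,&d\ge3,\\ L^2\log^2L,&d\le2.\end{cases}$$

Give $V=\operatorname{span}(e_1,\dots,e_D)$ the inner product $\langle f,g\rangle=\int\nabla f\cdot\nabla g$. Let $k(y)\in V$ represent evaluation at $y$. For $x\in X^n$ define
$$S(x)=\sum_ik(x_i),\qquad J_xf=(\nabla f(x_i))_{i\le n},\qquad G_x=J_x^*J_x .$$
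Then $S$ is the sufficient statistic and $dS=J^*$. The normal space to the *fiber* $\mathcal M_t=S^{-1}(t)$ is the range of $J$.

A nonzero $f\in V$ has $\nabla f\ne0$ almost everywhere. Otherwise all $\Delta^rf$, $r\ge1$, would vanish on a common set of positive measure, and so would a nonzero eigenfunction. Hence for $n\ge D$ the matrix $G$ is invertible almost everywhere, and $S$ has a density. By Sard's theorem we may restrict attention to regular values $t$, for which $\mathcal M_t$ is a compact manifold.

The observations are independent, with a smooth invariant density $p$ satisfying $\|\log p\|_{C^2}\le A$. Write $\mu$ for their joint law. By the co-area formula, their conditional law $\nu_t$ given $S=t$ has density proportional to
$$e^{-\psi(x)}=(\det G_x)^{-1/2}\prod_ip(x_i)$$
with respect to area on $\mathcal M_t$. If $p$ is in the model, the product is constant on $\mathcal M_t$.

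Let $\mathfrak S$ be the group generated by permutations of the coordinates and by $\Gamma$ acting on each coordinate separately. A function or set is *symmetric* if it is $\mathfrak S$-invariant.

### 2.2 The Algorithm and the Main Theorems

Let $h=n^{-3}$ and $\mathcal W=\{x:G_x\ge I\}$. Outside $\mathcal W$ the walk stays put. From $x\in\mathcal W$ it moves as follows.

1. Choose $w$ uniformly in the ball of radius $h$ in the tangent space $\ker J_x^*$.
2. Find the small normal vector $\xi(w)$ for which $y=\exp_x(w+\xi(w))$ is in the fiber of $x$. Let $j_x(w)$ be the area Jacobian of $w\mapsto y$.
3. If $y\in\mathcal W$ and $\operatorname{dist}(x,y)\le h$, move to $y$ with probability $\frac14j_x(w)\min\{1,(\det G_x/\det G_y)^{1/2}\}$. Otherwise stay at $x$.

Section 5 checks that this is well defined. After $T$ steps, apply a uniformly chosen element of $\mathfrak S$. Let $\bar P^T(x,\cdot)$ be the law of the result.

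In both theorems, $L_0$ and $C_0$ depend only on $X,\Gamma,A$. The exponent $a\ge1$ is arbitrary, $C_*$ depends only on $X,\Gamma,A,a$, and we assume
$$\lambda_D\ge L_0,\qquad n\ge C_*K\log n. \tag{2.1}$$

**Theorem 1.** *Assume (2.1), and suppose $p$ is in the model. If $x\sim\mu$, then for all $T\ge n^{20}$,*
$$\mathbb E\,\big\|\bar P^T(x,\cdot)-\nu_{S(x)}\big\|_{TV}\le n^{-a}.$$

**Theorem 2.** *Assume (2.1). There is a function $\varepsilon(t)\geq 0$ with $\mathbb E\,\varepsilon(S)\le n^{-a}$ such that every symmetric Lipschitz function $F:\mathcal M_t\to[-1,1]$ satisfies*
$$\operatorname{Var}_{\nu_t}F\le C_0L^{-2}\int|\nabla F|^2\,d\nu_t+\varepsilon(t).$$
*In particular, one connected component of $\mathcal M_t/\mathfrak S$ has mass at least $1-5\varepsilon(t)$.*

The last sentence follows by taking $F$ to be the indicator of a union of components.

**Example 1A continued.** Take $\Gamma$ trivial. Weyl's law gives $D\asymp L^d$, and the ranges in Section 1 follow.

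**Example 1B continued.** Take $X=S^2$, and let $\Gamma$ be the rotations about an axis. The height of a uniform point is uniform, and the invariant eigenfunctions are the Legendre polynomials of the height. This is Neyman's model, with $D=m$ and $\lambda_m^2=m(m+1)$.

*Remarks.*

1. The algorithm does not use $\theta$. A step consists of linear algebra in dimension $dn$ and a Newton iteration. We treat these operations as exact.
2. The exponent 20 is crude. On the circle, (2.1) asks for $n$ somewhat larger than $D^2$, which we do not claim to be optimal.

### 2.3 Estimates for Eigenfunctions

Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $X,\Gamma,A$. Tensors carry the Hilbert–Schmidt norm. Put $\eta=\sqrt{K/n}$. The constant $C_*$ is chosen last, so $\eta^2\log n$ is as small as we please. The condition $\lambda_D\ge L_0$ is not used in the rest of Section 2.

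We use one standard estimate (Geller and Mayeli, 2009, Lemma 4.1). If $\varphi\in C_c^\infty(0,\infty)$, the kernel $\varphi_R(y,z)$ of $\varphi(\sqrt{-\Delta}/R)$ satisfies
$$|\nabla_y^i\nabla_z^j\varphi_R(y,z)|\le C_{\varphi,i,j}\,R^{d+i+j}(1+R\operatorname{dist}(y,z))^{-d-1}. \tag{2.2}$$
Let $(f_\alpha)$ be an orthonormal basis of $V$. Summing (2.2) over dyadic $R$, and using elliptic regularity for the second bound, gives for each fixed $r$
$$\sum_\alpha|\nabla^rf_\alpha(y)|^2\lesssim KL^{2r-2}\quad(r\ge0),\qquad \|\nabla^rf\|_{L^2}\lesssim L^{r-1}\|f\|\quad(r\ge1). \tag{2.3}$$
In particular $D\lesssim K$. Define Hilbert seminorms on $V$ by
$$[f]_y^2=\langle f,\Lambda_yf\rangle=\sum_{r=1}^{d+3}L^{d+2-2r}\int|\nabla^rf(z)|^2e^{-L\operatorname{dist}(y,z)}dz .$$
The Sobolev inequality at scale $1/L$ and (2.3) give
$$|\nabla^rf(y)|\lesssim L^{r-1}[f]_y\quad(r=1,2,3),\qquad \operatorname{tr}\Lambda_y\lesssim K,\qquad \int\Lambda_y\,dy\lesssim I. \tag{2.4}$$
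Also $[f]_z^2\le e^{L\operatorname{dist}(y,z)}[f]_y^2$.

Let $\beta(x)\in[1,\infty]$ be the least number such that
$$G_x\ge n\beta^{-2}I,\qquad \sum_i\Lambda_{x_i}\le n\beta^2I .$$
Both matrices are sums of independent positive matrices of norm $O(K)$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives a constant $\beta_0$ with
$$\mu(\beta>\beta_0)\le 2De^{-cn/K}. \tag{2.5}$$
For any tangent vector $w$ of $X^n$, (2.3) gives
$$\|\nabla_wJ\|_{HS}\lesssim\sqrt n\,\eta L|w|. \tag{2.6}$$
Since also $|\nabla_y[f]_y|\lesssim L\sqrt K\|f\|$, we have $|\nabla\beta|\lesssim\eta L$ where $\beta\le10\beta_0$.

### 2.4 Moving Across the Fibers

For $f\in V$, let $N_f=JG^{-1}f$, and let $\Phi_f$ be the time-one flow of this vector field. Define the *score* $s=s_x\in V$ by
$$\operatorname{div}_\mu N_f=\langle s,f\rangle,$$
where $\operatorname{div}_\mu$ is divergence with respect to $\mu$. Wherever the flow is defined,
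$$S(\Phi_fx)=S(x)+f,\qquad \Phi_{-f}\Phi_fx=x,\qquad \operatorname{Jac}_\mu\Phi_f(x)=\exp\int_0^1\langle s_{\Phi_{\tau f}x},f\rangle\,d\tau. \tag{2.7}$$
Put $\sigma(x)=\max_{0\le r\le2}L^{-r}\sup_X|\nabla^rs_x|$. We use all these definitions for configurations of $n-1$ or $n-2$ points too, keeping $n$ in the normalizations.

**Lemma 1.** *Where $\beta\le10\beta_0$,*
$$|N_f|\lesssim\frac{\|f\|}{\sqrt n},\qquad|\nabla_wN_f|\lesssim\frac{\eta L\|f\||w|}{\sqrt n},\qquad\|\partial_ws\|\lesssim\frac{(1+\sigma)L^2|w|}{\sqrt n}.$$
*Hence $|\nabla\sigma|\lesssim(1+\sigma)\eta L$. Adding or deleting a point changes $\beta$ by $O(\eta)$ and $\sigma$ by $O((1+\sigma)\eta^2)$.*

*Proof.* The first two bounds follow from the definition of $\beta$ and (2.6). For the third, let $k_{ib}$ and $k_{ibc}$ be the first and second derivatives of $k$ at $x_i$ in an orthonormal frame. Thus $G=\sum k_{ib}\otimes k_{ib}$. Computing the divergence gives, for all $g\in V$,
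$$\begin{aligned}\langle Gs,g\rangle={}&\sum_i(\Delta g+\nabla\log p\cdot\nabla g)(x_i)\\&-\sum_{i,b,c}\Big(\langle k_{ib},G^{-1}k_{ibc}\rangle\nabla_cg(x_i)+\langle k_{ib},G^{-1}k_{ic}\rangle\nabla^2_{bc}g(x_i)\Big).\end{aligned} \tag{2.8}$$
Fix a unit vector $g$ and differentiate along $w$. On the right, derivatives that do not fall on $G^{-1}$ contribute
$$O\Big(L^2\sum_i|w_i|[g]_{x_i}\Big)=O(L^2\sqrt n|w|).$$
If $G^{-1}$ is replaced by a matrix $M$, the second line of (2.8) is $O(n^{3/2}L\|M\|_{HS})$. This follows from Cauchy–Schwarz in $i$, the bound
$$\sum_i\langle k_{ib},Mk_{ic}\rangle^2\le\sum_{i,j}\langle k_{ib},Mk_{jc}\rangle^2\lesssim n^2\|M\|_{HS}^2,$$
and its analogue for $k_{ibc}$. Here $M=\partial_wG^{-1}$ has norm $O(\eta L|w|/n)$. On the left,
$$\langle(\partial_wG)s,g\rangle=\sum_i\big(\nabla^2s(w_i,\nabla g)+\nabla^2g(w_i,\nabla s)\big)(x_i)=O(\sigma L^2\sqrt n|w|).$$
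Thus $\|G\,\partial_ws\|\lesssim(1+\sigma)L^2\sqrt n|w|$, which is the third bound. The bound on $\nabla\sigma$ follows because $L^{-r}|\nabla^rf|\lesssim\sqrt KL^{-1}\|f\|$.

Adding or deleting a point changes $G$ and $\sum\Lambda_{x_i}$ by $O(K)$, and $G^{-1}$ by $O(K/n^2)$, in Hilbert–Schmidt norm. The extra summands in (2.8) are $O(L\sqrt K)$, and the change of $G$ on the left contributes $O(\sigma L\sqrt K)$. So $s$ changes by $O((1+\sigma)L\sqrt K/n)$, which gives the last claim. ∎

Let $\epsilon_0\le1/10$ be a constant to be fixed in Section 3.4. Until then, implicit constants do not depend on it. Define
$$\rho=\max(\beta/\beta_0,\ \sigma/\epsilon_0),\qquad\mathcal G_r=\{\rho\le r\}.$$
By Lemma 1,
$$|\nabla\min(\rho,10)|\le C\eta L/\epsilon_0\le L. \tag{2.9}$$

**Lemma 2.** *Let $a\ge1$. If $C_*$ is large enough, then $\mu(\mathcal G_1^c)\le n^{-a}$, and for each unit vector $f\in V$,*
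$$\mu\Big(\mathcal G_1\cap\Big\{|\langle s,f\rangle|>CL\sqrt{a\log n/n}\Big\}\Big)\le n^{-a}.$$

*Proof.* We integrate by parts, as in the Malliavin calculus. Let $\chi$ be a cutoff equal to 1 on $\{\beta\le\beta_0\}$ and to 0 on $\{\beta\ge2\beta_0\}$, with $|\nabla\chi|\lesssim\eta L$. Put $W=\langle s,f\rangle$ and $q=\lceil a\log n\rceil$. Since $W=\operatorname{div}_\mu N_f$,
$$\mathbb E(\chi W)^{2q}=-(2q-1)\mathbb E\big[(\chi W)^{2q-2}\chi^2N_fW\big]-2q\,\mathbb E\big[(\chi W)^{2q-1}N_f\chi\big].$$
Let $Z$ be the supremum over unit $f$ of $\sqrt nL^{-1}\|\chi W\|_{2q}$. Lemma 1 and Hölder's inequality give
$$Z^2\lesssim q(1+\|\chi\sigma\|_{2q})+q\eta Z.$$

Take a net in $X$ of mesh $n^{-3}$, and bound the discretization error using $\|s\|\le\sqrt D\max_\alpha|\langle s,f_\alpha\rangle|$. This bounds $\sigma$ by $C\sqrt K/L$ times the maximum of $|\langle s,f\rangle|$ over $n^{C}$ fixed unit vectors. Hence $\|\chi\sigma\|_{2q}\lesssim\eta Z$. As $q\eta^2\le1$, we get $Z\lesssim\sqrt q$ and $\|\chi\sigma\|_{2q}\lesssim\eta\sqrt q$. Markov's inequality and (2.5) finish the proof. ∎

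## 3. Curvature and Exchangeability

In this section $\lambda_D\ge L_0\ge3$. Fix a regular value $t$, and write $\nu=\nu_t$ and $\delta=\delta_t=\nu_t(\mathcal G_1^c)$. Let $\mathcal E(F)=\int|\nabla F|^2d\nu$, and let $\mathcal L$ be the associated diffusion operator on $\mathcal M_t$.

### 3.1 The Curvature of a Fiber

Let $\mathrm{II}$ be the second fundamental form, and let $\operatorname{Ric}_\nu=\operatorname{Ric}_{\mathcal M_t}+\operatorname{Hess}_{\mathcal M_t}\psi$.

**Lemma 3.** *On $\mathcal G_3$, every tangent vector $v$ satisfies*
$$|\mathrm{II}(v,\cdot)|\lesssim\eta L|v|,\qquad\operatorname{Ric}_\nu(v,v)\ge-(C+C\eta^2L^2+3\epsilon_0L^2)|v|^2 .$$

*Proof.* We have $\mathrm{II}(v,w)=-JG^{-1}(\nabla_vJ)^*w$, so (2.6) gives the first bound.

Let $\mathbf H=\operatorname{tr}\mathrm{II}$. The co-area formula and the first variation of area give $\operatorname{div}_\mu N_f=-\langle\mathbf H+\nabla\psi,N_f\rangle$. So the normal part of $\mathbf H+\nabla\psi$ is $-Js$. The Gauss equation now reads
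$$\operatorname{Ric}_\nu(v,v)=O(|v|^2)-|\mathrm{II}(v,\cdot)|^2+\nabla^2\psi(v,v)+\sum_i\nabla^2s(x_i)(v_i,v_i).$$
The first term comes from the curvature of $X^n$, which splits over the coordinates, and $\nabla^2\psi$ is the Hessian in $X^n$. The last sum is at least $-\sigma L^2|v|^2$.

Along the geodesic of $X^n$ with velocity $v$,
$$(\log\det G)''=2\operatorname{tr}(G^{-1}J'^*J')+2\operatorname{tr}(G^{-1}J^*J'')-\operatorname{tr}\big((G^{-1}G')^2\big).$$
The first and third terms are $O(\eta^2L^2|v|^2)$ by (2.6). By (2.3), coordinate $i$ contributes $O(\eta^2L^2|v_i|^2)$ to the second. Finally, $\sum\log p(x_i)$ has Hessian $O(1)$ in operator norm. ∎

### 3.2 Moving Two Points

Write $x=(x_1,x_2,u)$. For $x\in\mathcal G_2$ and $y,z\in X$, define
$$x^{yz}=(y,z,\Phi_fu),\qquad f=k(x_1)+k(x_2)-k(y)-k(z),$$
using the flow for $n-2$ points. Two points are placed at will, and the others shift to restore $S$.

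Since $\|f\|\lesssim\sqrt K/L$, the shift has length $O(\eta/L)$. By Lemma 1 it is well defined, and $x\in\mathcal G_1$ implies $x^{yz}\in\mathcal G_2$. The map $(x,y,z)\mapsto(x^{yz},x_1,x_2)$ is an involution preserving $S$. By (2.7) and Lemma 1, its Jacobian for $\mu\otimes p\otimes p$, and hence for $\nu\otimes p\otimes p$, is
$$\omega=\exp\big(s_u(x_1)+s_u(x_2)-s_u(y)-s_u(z)+O(\eta^2)\big)\asymp1. \tag{3.1}$$

For $x\in\mathcal G_2$, let $m(x)$ be the probability that $x^{yz}\in\mathcal G_1$ when $y,z$ are drawn independently from $p$. Changing variables gives, for bounded $\Psi$,
$$\int_{\mathcal G_1}\iint\Psi(x^{yz})\,\omega\,p(y)p(z)\,dy\,dz\,d\nu=\int_{\mathcal G_2}\Psi m\,d\nu,\qquad\int_{\mathcal G_2}(1-m)\,d\nu\lesssim\delta. \tag{3.2}$$

The next lemma says that the shift is nearly normal to the fiber, with an error that averages well over the labels.

**Lemma 4.** *For $x'\in\mathcal G_2$ there is a symmetric matrix $\kappa(x')$, equivariant under relabelling, with nonnegative entries and row sums $O(\eta^2)$, such that the following holds. Let $x\in\mathcal G_1$, $x'=x^{yz}$ and $j\in\{1,2\}$. Let $\xi$ be the derivative of $x^{yz}$ as its $j$th point moves in a unit direction $e$. If $B=(B_1,\dots,B_n)$ is a linear map from $T_{x'}X^n$ to a Euclidean space that vanishes on the normal space, then*
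$$|B\xi-B_je|^2\lesssim\sum_l\kappa_{jl}|B_l|^2 .$$

*Proof.* Evaluate $G$ and $J$ at $x'$, and abbreviate $[g]_l=[g]_{x'_l}$ and $\Lambda_l=\Lambda_{x'_l}$. Put
$$q_{li}=\|\Lambda_l^{1/2}G^{-1}\Lambda_i^{1/2}\|_{HS}.$$
Then $\sum_iq_{li}^2\lesssim\eta^2$. If $|\langle\phi,g\rangle|\le[g]_i$ for all $g$, then $[G^{-1}\phi]_l\le q_{li}$.

Let $u_\tau=\Phi_{\tau f}u$, $G_\tau=G_{u_\tau}$ and $g_\tau=G_\tau^{-1}f$. The point $u_{\tau,l}$ has velocity $\nabla g_\tau(u_{\tau,l})$. It stays within $1/L$ of $x'_l$, so the seminorms at these two points are comparable. Set $d_{\tau,1}=d_{\tau,2}=1$ and
$$d_{\tau,l}=L[g_\tau]_l+L\int_0^1[g_r]_l\,dr\qquad(l\ge3).$$
Then $\sum_ld_{\tau,l}^2\lesssim1$, and $\operatorname{dist}(u_{\tau,l},x'_l)\lesssim d_{\tau,l}/L$.

Let a dot denote the derivative in the direction $e$, and put $a_l=\sup_\tau[\dot g_\tau]_l$. The variational equation is
$$\nabla_\tau\dot u_{\tau,l}=\nabla^2g_\tau(u_{\tau,l})\,\dot u_{\tau,l}+\nabla\dot g_\tau(u_{\tau,l}),\qquad\dot u_0=0. \tag{3.3}$$
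As $|\nabla^2g_\tau|\lesssim1$, it gives $|\dot u_{\tau,l}|\lesssim a_l$. Differentiating $G_\tau g_\tau=f$ gives
$$G\dot g_\tau=\dot f-\dot G_\tau g_\tau+(G-G_\tau)\dot g_\tau .$$
Here $|\langle\dot f,g\rangle|\lesssim[g]_j$. By (2.4), the other two terms split into contributions $\phi_i$, one for each point, with $|\langle\phi_i,g\rangle|\lesssim d_{\tau,i}a_i[g]_i$. Apply $G^{-1}$ and Cauchy–Schwarz to get
$$a_l^2\le Cq_{lj}^2+C\sum_iq_{li}^2a_i^2 .$$
The matrix $R=(Cq_{li}^2)$ has row sums $O(\eta^2)$. Therefore $a_l^2\le\kappa_{lj}$, where $\kappa=R+R^2+\cdots$ depends only on $x'$.

Put $\bar g=\int_0^1\dot g_\tau\,d\tau$ and $d_l=\int_0^1d_{\tau,l}\,d\tau$. Integrating (3.3) gives $\dot u_{1,l}=\nabla\bar g(x'_l)+O(d_la_l)$. So $\xi$ is the sum of $e$ in position $j$, the normal vector $J\bar g$, and a vector whose $l$th entry is $O(d_la_l)$ for every $l\ge1$. Apply $B$ and use Cauchy–Schwarz once more. ∎

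### 3.3 The Hessian of a Symmetric Function

Choose a smooth $0\le\varphi\le1$, equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Summing over an orthonormal basis of all nonconstant eigenfunctions $e$ of $X$, with frequencies $\lambda$, define
$$\Pi(y,z)=\sum\varphi(\lambda/L)\lambda^{-2}\,\nabla e(y)\otimes\nabla e(z).$$
As an operator on vector fields, $0\le\Pi\le I$. A dyadic decomposition and (2.2) give
$$|\Pi(y,z)|\lesssim\sum_rr^{-d}\,\mathbf 1\{\operatorname{dist}(y,z)\le r\}, \tag{3.4}$$
where $r$ runs over the $O(\log L)$ dyadic scales between $1/L$ and a constant.

**Lemma 5.** *Let $Y(y,z)\in T_yX$ and $H(y,z)\in\mathbb R$ be smooth. Let $\Omega(y,z)=w(y)w(z)(1+O(\eta^2))$ with $w\asymp1$. Then, with norms in $L^2(X^2)$ and a constant $C_1>0$,*
$$\|Y\|^2\le C_1\iint\Omega\;Y(y,z)\cdot\Pi(y,z)Y(z,y)+C\Big(\|Y-\nabla_yH\|^2+\frac{\|\nabla_yY\|^2+n\|\nabla_zY\|^2}{L^2}\Big).$$

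*Proof.* Write $Y=\bar Y(y)+\tilde Y(y,z)$, where $\bar Y=\int Y\,dz$. Then $\|\tilde Y\|\lesssim\|\nabla_zY\|$. Splitting $\bar Y$ into a gradient and a divergence-free field gives
$$\|\bar Y-\Pi\bar Y\|\le\|Y-\nabla_yH\|+4L^{-1}\|\operatorname{div}\bar Y\|,\qquad \|\operatorname{div}\bar Y\|\lesssim\|\nabla_yY\|.$$
Let $M=\langle w\bar Y,\Pi(w\bar Y)\rangle$. We have $\|\bar Y\|^2\lesssim\langle w\bar Y,\bar Y\rangle$ and $\langle w\bar Y,\Pi\bar Y\rangle\le M^{1/2}\|\bar Y\|$. Hence
$$\|\bar Y\|^2\lesssim M+\|\bar Y-\Pi\bar Y\|^2 .$$

It remains to compare $M$ with the double integral. If $U$ has mean zero on $X$, the Sobolev inequality bounds $r^{-d}\int_{B(y,r)}|U|^2$ by $C\|\nabla U\|^2$ times $r^{2-d}$, $\log(C/r)$ or $1$, according as $d\ge3$, $d=2$ or $d=1$. So (3.4) gives
$$\iint|\Pi||\bar Y|^2\lesssim\log L\,\|\bar Y\|^2,\qquad\iint|\Pi||\tilde Y|^2\lesssim KL^{-2}\|\nabla_zY\|^2 .$$
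The double integral therefore differs from $M$ by at most a constant times
$$\eta^2\log L\,\|\bar Y\|^2+\frac{\sqrt{K\log L}}{L}\|\bar Y\|\|\nabla_zY\|+\frac K{L^2}\|\nabla_zY\|^2 .$$
Since $\eta^2\log L$ is small and $K\log L\le n$, the factors $\|\bar Y\|$ can be absorbed. ∎

**Proposition 1.** *Every smooth symmetric $F$ on $\mathcal M_t$ satisfies*
$$\int_{\mathcal G_2}|\nabla F|^2d\nu\le\frac{C_2}{L^2}\int_{\mathcal G_2}|\operatorname{Hess}F|^2d\nu+Cn^2\int_{\mathcal G_2}|\nabla F|^2(1-m)\,d\nu .$$

*Proof.* Write $\nabla F=v=(v_1,\dots,v_n)$. Let $B=(B_{il})$ be the covariant derivative of $v$ in $X^n$ along the fiber, extended by zero on normal vectors. By Lemma 3,
$$|B|^2\le|\operatorname{Hess}F|^2+C\eta^2L^2|v|^2. \tag{3.5}$$

For $x\in\mathcal G_1$, apply Lemma 5 with
$$Y(y,z)=v_1(x^{yz}),\qquad H(y,z)=F(x^{yz}),\qquad\Omega=\omega\,p(y)p(z).$$
The weight has the required form by (3.1). Symmetry of $F$ gives $Y(z,y)=v_2(x^{yz})$. Lemma 4, applied to $\langle v,\cdot\rangle$ and to the first block row of $B$, gives at $x^{yz}$
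$$|Y-\nabla_yH|^2\lesssim\sum_l\kappa_{1l}|v_l|^2,\qquad|\nabla_yY|^2\lesssim\sum_l|B_{1l}|^2,\qquad|\nabla_zY|^2\lesssim|B_{12}|^2+\sum_l\kappa_{2l}|B_{1l}|^2 .$$
Integrate over $x$ using (3.2), bound $m$ by 1, and average over the labels. These three terms are then at most constant multiples of the integrals over $\mathcal G_2$ of
$$\eta^2|v|^2/n,\qquad|B|^2/n,\qquad|B|^2/n^2 .$$

The double integral becomes $\int_{\mathcal G_2}m\,v_1\cdot\Pi(x_1,x_2)v_2\,d\nu$. We claim that it is nonpositive if $m$ is replaced by 1. Averaging over the action of $\Gamma$ on $x_2$ replaces $\Pi$ by the kernel $\Pi^\Gamma$ formed from invariant eigenfunctions only. Those that occur lie in $V$. Since $v$ is tangent to the fiber,
$$\sum_{i,j}v_i\cdot\Pi^\Gamma(x_i,x_j)v_j=0.$$
The diagonal terms are nonnegative, so exchangeability proves the claim.

As $|\Pi|\lesssim n$, replacing $m$ by 1, here and on the left side of Lemma 5, costs $O\big(n\int_{\mathcal G_2}|v|^2(1-m)\,d\nu\big)$. Multiply through by $n$, use (3.5), and absorb the terms containing $\eta^2$. ∎

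### 3.4 Smoothing Along a Fiber

Now fix $\epsilon_0=\min(1/10,1/(32C_2))$. Choose $L_0$ so that Lemma 3 gives $\operatorname{Ric}_\nu\ge-4\epsilon_0L^2$ on $\mathcal G_3$. Put $F^\sharp=e^{n\mathcal L}F$. Norms in this subsection are in $L^2(\nu)$.

**Proposition 2.** *Let $F\in H^1(\mathcal M_t)$ be symmetric, with values in the unit ball of a separable Hilbert space. Then*
$$\|F-F^\sharp\|^2\lesssim L^{-2}\mathcal E(F)+n^6\delta,\qquad\mathcal E(F^\sharp)\lesssim e^{-cn}+n^5\delta .$$

*Proof.* By approximation, assume $F$ is smooth and has finitely many components. Proposition 1 may be summed over them. Let $\chi=\min(1,(3-\rho)_+)$ and
$$\mathsf H^2=\int\chi^4|\operatorname{Hess}F|^2d\nu,\qquad\mathsf Q^2=\int\chi^4|\nabla F|^4d\nu,\qquad\mathsf R=\int_{\mathcal G_2^c}|\nabla F|^2d\nu .$$
We integrate by parts three times, using (2.9).

First, integrating Bochner's formula against $\chi^4$ gives
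$$\mathsf H^2\le8\epsilon_0L^2\mathcal E(F)+4\|\mathcal LF\|^2+24L^2\mathsf R .$$
Second, moving one derivative off $F$ in $\mathsf Q^2$ and using $|F|\le1$ gives
$$\mathsf Q\le\|\mathcal LF\|+2\mathsf H+4L\sqrt{\mathsf R}.$$
Third, do the same in $\int\zeta^2|\nabla F|^2d\nu$, where $\zeta=\min(1,(\rho-1)_+)$ vanishes on $\mathcal G_1$. This gives
$$\mathsf R\le2\sqrt\delta\,\|\mathcal LF\|+4L^2\delta .$$

By Proposition 1 and (3.2),
$$\mathcal E(F)\le\mathsf R+C_2L^{-2}\mathsf H^2+Cn^2\sqrt\delta\,\mathsf Q\le2C_2L^{-2}\mathsf H^2+CL^{-2}\|\mathcal LF\|^2+Cn^5\delta .$$
Since $16C_2\epsilon_0\le\frac12$, we conclude that
$$\mathcal E(F)\lesssim L^{-2}\|\mathcal LF\|^2+n^5\delta .$$

Apply this along the heat flow. The function $E(\tau)=\mathcal E(e^{\tau\mathcal L}F)$ satisfies $E'\le-cL^2(E-Cn^5\delta)$. The spectral theorem gives $E(1)\le1$ and $\|F-F^\sharp\|^2\le2\int_0^nE(\tau)\,d\tau$. Both claims follow. ∎

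## 4. Connectedness

Proposition 2 would remain true if the fiber had several large components. To exclude this, we show that a nearly locally constant function on the fibers gives rise to one on all of $X^n$. The losses must add over the $D$ constraints, since even a constant factor at each step would be too much.

### 4.1 Removing One Constraint

*Level $j$* refers to the model with statistics $e_1,\dots,e_j$ and sufficient statistic $S_j$. The law $\mu$ stays the same. At level 0 the only fiber is $X^n$. Lemmas 1 and 2 hold at all levels $1\le j\le D$, and Proposition 2 holds when $\lambda_j\ge L_0$.

Call $F$ *admissible* at level $j$ if it is a symmetric Borel map from $X^n$ to the unit ball of a separable Hilbert space, and is in $H^1$ on almost every fiber. Let $\mathcal E_j(F)$ be the mean of its energy on the fibers. Smoothing on each fiber preserves admissibility, because the heat kernel depends continuously on a regular value. Put
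$$\operatorname{Sep}_j(F,r)=\mathbb P\big(|F(x)-F(x')|\ge r\big),$$
where $x\sim\mu$ and $x'$ is a conditionally independent copy given $S_j$.

We use the embedding of Schoenberg (1938). Every separable Hilbert space has a 1-Lipschitz map $\Theta$ into the unit sphere of another, with $\langle\Theta(u),\Theta(u')\rangle=e^{-|u-u'|^2/2}$.

**Lemma 6.** *For each $a\ge1$ there is $b(a)\ge a$, depending only on $a,X,\Gamma,A$, such that the following holds when $C_*$ is large enough. If $F$ is admissible at level $j\geq 1$ and $\mathcal E_j(F)\le n^{-b(a)}$, there is an admissible $\hat F$ at level $j-1$ with*
$$\mathcal E_{j-1}(\hat F)\le n^{-a},\qquad\operatorname{Sep}_{j-1}(\hat F,1)\ge\operatorname{Sep}_j(F,\tfrac12)-n^{-a}.$$

*Proof.* Use the notation of Section 2 at level $j$. Put
$$a'=a+2,\qquad\epsilon=n^{-a'},\qquad f=e_j/\lambda_j,\qquad U(x)=\sum_if(x_i).$$
The flow of $N_f$ preserves $S_{j-1}$ and increases $U$ at unit speed.

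*Transport.* The summands of $U$ have variance $O(L^{-2})$ and size $O(\sqrt K/L)$. Let $R=C\sqrt{a'n\log n}/L$ and $R'=CL\sqrt{a'\log n/n}$, and define
$$\tilde\rho=\max\big(\rho,\ |U-\mathbb EU|/R,\ |\langle s,f\rangle|/R'\big),\qquad\zeta=\min(1,(2-\tilde\rho)_+),\qquad\mathcal O=\{\zeta>0\}.$$
Bernstein's inequality and Lemma 2 give $\mu(\zeta<1)\lesssim\epsilon$. Lemma 1 gives $|\nabla\zeta|\lesssim L$.

Let $I=[\mathbb EU-2R,\mathbb EU+2R]$. For $x\in\mathcal O$ and $r\in I$, follow the flow from $x$ until $U=r$, and call the endpoint $\pi_rx$. The path has length $O(R/\sqrt n)$. By (2.9) it stays in $\mathcal G_3$, and by Lemma 1, $|\langle s,f\rangle|\lesssim R'$ along it. So the Jacobian (2.7) and its reciprocal are at most $\Xi=n^{Ca'}$. Lemma 1 and Gronwall's inequality show that $d\pi_r$ has operator norm $O(1)$.

Given $S_{j-1}$, write the conditional law as $\int\tilde\nu_r\,dr$. Here $\tilde\nu_r$ lives on $\{U=r\}$ and has mass $q(r)$, with $\int q=1$. On $\mathcal O$, the Jacobian of $\pi_r$ from $\tilde\nu_{r'}$ to $\tilde\nu_r$ is given by (2.7).

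For $x\in\mathcal O$, let $\tilde F(x)$ be the function $r\mapsto F(\pi_rx)$, regarded as a vector in $L^2(I,dr/|I|)$. Taking gradients along the fibers of level $j-1$ and changing variables,
$$\int_{\mathcal O}|\nabla\tilde F|^2d\mu\lesssim\Xi\,\mathcal E_j(F). \tag{4.1}$$

*Separated pairs stay separated.* For $x,x'\in\mathcal O$ in the same fiber of level $j$, let
$$Z=\{r\in I:|F(\pi_rx)-F(\pi_rx')|\ge\tfrac12\}.$$
This set does not change as the pair is moved by the flow. Put $\vartheta=\epsilon^2\Xi^{-2}$. Call the pair *exceptional* if $U(x)\in Z$ but $|Z|\le\vartheta|I|$.

Given $S_{j-1}$, the pair has law $\int q(r)^{-1}\tilde\nu_r\otimes\tilde\nu_r\,dr$. The values $r\in I$ with $q(r)<\epsilon/|I|$ have probability at most $\epsilon$. For the other values, move the pair to a fixed regular $r_0\in I$ with $q(r_0)\le2/|I|$. A given pair at $r_0$ comes from an exceptional pair only for a set of $r$ of length at most $\vartheta|I|$. Thus exceptional pairs have probability at most
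$$\epsilon+\frac{|I|}\epsilon\cdot\Xi^2\cdot\vartheta|I|\cdot q(r_0)^2\le5\epsilon .$$
All other pairs in $\mathcal O$ with $|F(x)-F(x')|\ge\frac12$ have $|\tilde F(x)-\tilde F(x')|^2\ge\vartheta/4$.

*Passing to level $j-1$.* Let $F_M=\zeta\,\Theta(M\tilde F)$, with $M^2=8\vartheta^{-1}\log(1/\epsilon)$. The inner products $\langle F_M(x),F_M(x')\rangle$ lie in $[0,1]$. Their mean over pairs at level $j$ is
$$\mathbb E\big|\mathbb E(F_M\mid S_j)\big|^2\le1-\operatorname{Sep}_j(F,\tfrac12)+6\epsilon .$$
By Jensen's inequality, their mean over pairs at level $j-1$ is no larger. Hence, with probability at least $\operatorname{Sep}_j(F,\frac12)-O(\epsilon)$, a pair at level $j-1$ satisfies
$$\zeta(x)=\zeta(x')=1,\qquad M^2|\tilde F(x)-\tilde F(x')|^2>\epsilon .$$

Take $\hat F=F_{M'}$ with $M'=2M/\sqrt\epsilon$. On these pairs, $|\hat F(x)-\hat F(x')|^2\ge2(1-e^{-2})>1$. By (4.1),
$$\mathcal E_{j-1}(\hat F)\lesssim L^2\epsilon+M'^2\,\Xi\,\mathcal E_j(F).$$
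Since $L^2\le n$ and $M'^2\Xi\le n^{Ca'}$, a suitable $b(a)$ exists. ∎

### 4.2 Proof of Theorem 2

Let $j_0$ be the first index with $\lambda_{j_0}\ge L_0$. It is a constant. Put $b_0=a+2$, $b_{i+1}=b(b_i)$ and $b_*=b_{j_0}$. By Lemma 2 we may assume $\mu(\mathcal G_1^c)\le n^{-b_*-2b_0-7}$ at every level. We claim that, for admissible $F$,
$$\mathcal E_D(F)\le n^{-b_*}\quad\Longrightarrow\quad\operatorname{Sep}_D(F,\tfrac12)\lesssim n^{1-b_0}. \tag{4.2}$$

At a level $j>j_0$, apply Lemma 6 with exponent $b_0$, and then smooth at level $j-1$. Proposition 2 gives
$$\mathcal E_{j-1}(\hat F^\sharp)\le n^{-b_*},\qquad\mathbb E|\hat F-\hat F^\sharp|^2\lesssim n^{-b_0}.$$
So the energy bound is restored. By Markov's inequality,
$$\operatorname{Sep}_{j-1}(\hat F^\sharp,\tfrac12)\ge\operatorname{Sep}_j(F,\tfrac12)-Cn^{-b_0}.$$
At a level $j\le j_0$, apply Lemma 6 with exponent $b_{j-1}$ and do not smooth.

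We reach level 0 with a function of energy at most $n^{-b_0}$. The product measure $\mu$ has Poincaré constant $O(1)$, so this function has separation probability $O(n^{-b_0})$. Summing the $D\le n$ losses proves (4.2).

Now let $F$ be real and admissible at level $D$. By Proposition 2, (4.2) applies to $\Theta(n^{b_0}F^\sharp)$. So $|F^\sharp(x)-F^\sharp(x')|\le n^{-b_0}$ except with probability $O(n^{1-b_0})$. Using Proposition 2 again,
$$\mathbb E\operatorname{Var}(F\mid S)\le2\,\mathbb E|F-F^\sharp|^2+2\,\mathbb E\operatorname{Var}(F^\sharp\mid S)\le C_0L^{-2}\mathcal E_D(F)+n^{-a}. \tag{4.3}$$

Define $\varepsilon(t)$ as the supremum of $\operatorname{Var}_{\nu_t}F-C_0L^{-2}\mathcal E(F)$ over the functions in the theorem. It suffices to use a fixed countable $C^1$-dense family of smooth symmetric functions from $X^n$ to $[-1,1]$. So a nearly optimal $F_t$ can be chosen measurably in $t$. Applying (4.3) to $x\mapsto F_{S(x)}(x)$ gives $\mathbb E\,\varepsilon(S)\le n^{-a}$. ∎

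## 5. The Metropolis Walk

### 5.1 Proof of Theorem 1

Let $N=dn-D\asymp n$ be the dimension of the fiber, and write $\nu=\nu_t$.

*The transition kernel.* Everywhere on $X^n$ we have $\|J\|_{HS}\lesssim n$ and $\|\nabla_wJ\|_{HS}\lesssim n|w|$. On $\mathcal W$ the singular values of $J$ are at least 1. By the implicit function theorem, within distance $2h$ of $x\in\mathcal W$ the fiber is a graph $\exp_x(w+\xi(w))$, with $\xi(0)=0$ and $\|d\xi\|_{op}\lesssim nh$. Hence
$$j_x(w)=1+O(n^3h^2),\qquad\frac{\det G_y}{\det G_x}=1+O(n^2h),\qquad|w|\le\operatorname{dist}(x,y)\le|w|(1+O(n^2h^2)).$$
So the walk is well defined, and it holds with probability at least $\frac12$.

Let $P$ be its kernel and $v_h$ the volume of the Euclidean $N$-ball of radius $h$. Between points of $\mathcal W$, its moves have density
$$\frac{\mathbf 1\{\operatorname{dist}(x,y)\le h\}}{4v_h}\min\big\{1,(\det G_x/\det G_y)^{1/2}\big\}$$
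with respect to area. Thus $P$ is reversible for $\nu$, and it commutes with $\mathfrak S$. For $x\in\mathcal G_3$ the ball $B(x,h)$ lies in $\mathcal W$, and
$$P(x,dy)\asymp\frac{\nu(dy)}{\nu(B(x,h))}\ \text{ on }B(x,h)\setminus\{x\},\qquad\nu\big(B(x,h-h/N)\big)\asymp\nu(B(x,h)). \tag{5.1}$$

*Large sets expand.* For a symmetric set $E$, put $Q(E)=\int_EP(x,E^c)\,d\nu$. Let $\ell(x)$ be the probability that one step from $x$ crosses between $E$ and $E^c$, so that $\int\ell\,d\nu=2Q(E)$. With $\chi$ as in Proposition 2 and $\phi(r)=\min(1,N(1-r/h)_+)$, set
$$F(x)=\chi(x)\,\frac{\int_E\phi(\operatorname{dist}(x,y))\,\nu(dy)}{\int\phi(\operatorname{dist}(x,y))\,\nu(dy)} .$$
By (5.1) and the quotient rule,
$$|F-\mathbf 1_E|\lesssim\ell+\mathbf 1_{\mathcal G_2^c},\qquad|\nabla F|\lesssim(N/h)\,\ell+L\,\mathbf 1_{\mathcal G_2^c}.$$
Since $N/h\lesssim n^4$, Theorem 2 gives
$$\nu(E)\nu(E^c)\le n^9Q(E)+\varepsilon',\qquad\varepsilon'=C(\varepsilon(t)+\delta_t). \tag{5.2}$$

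*Discarding small traps.* We use the pruning argument familiar from expander decompositions (Kannan, Vempala and Vetta, 2004). Suppose $\varepsilon'\le\frac1{16}$, and put $\gamma=n^{-9}/8$. Consider the symmetric sets with $\nu(E)\le\frac34$ and $Q(E)\le\gamma\nu(E)$. By (5.2), each has mass at most $8\varepsilon'$. The family is closed under increasing unions, so it has a maximal member $E_0$ up to null sets.

Let $E\subset E_0^c$ be symmetric, with $0<\nu(E)\le\nu(E_0^c)/2$. The flow from $E$ to $(E\cup E_0)^c$ exceeds $\gamma\nu(E)$, since otherwise $E\cup E_0$ would be in the family. So the walk on $E_0^c/\mathfrak S$, with moves into $E_0$ rejected, has conductance at least $\gamma$. By Cheeger's inequality (Lawler and Sokal, 1988), its spectral gap is at least $\gamma^2/8$.

*Starting from the data.* The space $X^n$ is covered by $e^{Cn\log n}$ sets of diameter at most $h$. So, outside a set of $\nu$-measure $e^{-n}$, we have $\nu(B(x,h))\ge\exp(-n^{3/2})$. From such a point of $\mathcal G_1$, the walk moves within $n$ steps except with probability $e^{-cn}$. By (5.1), its position after the first move has density $O(\exp n^{3/2})$ with respect to $\nu$.

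Start the restricted walk from the part of this law that lies outside $E_0$. By time $T_0=n^{20}$ it is within $e^{-n}$ of its equilibrium, modulo $\mathfrak S$. That equilibrium is within $8\varepsilon'$ of $\nu$. The original walk agrees with the restricted one until it enters $E_0$. Given $S=t$ the data have law $\nu$, so this happens by time $T_0$ with probability at most $8(T_0+1)\varepsilon'$.

Averaging over $t$, the expected total variation distance at time $T_0$ is at most $Cn^{20}\,\mathbb E\varepsilon'+Ce^{-cn}$. This bound also covers the fibers with $\varepsilon'>\frac1{16}$. Apply Theorem 2 and Lemma 2 with exponent $a+21$. The distance does not increase after $T_0$. ∎

### 5.2 Validity and Power of the Test

As in Diaconis, Holmes and Shahshahani (2013), use the device of Besag and Clifford (1989). Run the walk $T$ steps from the data, and then make $B$ independent runs of $T$ steps from the point reached. Under the model, the data and the $B$ outputs are exchangeable, so a rank test is valid whether or not the walk mixes. Mixing is what gives it power.

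**Corollary.** *Assume the conditions of Theorem 1. Let $\mu'$ be any law for the data with $\int(d\mu'/d\mu)^2d\mu\le n^{a/2}$. For every test statistic, the rejection probability under $\mu'$ is within $\sqrt{B+1}\,n^{-a/4}$ of that of the test using $B$ independent exact draws from $\nu_S$.*

*Proof.* By reversibility, under $\mu$ the data and the outputs are $B+1$ independent draws from $\bar P^T(y,\cdot)$, where $y\sim\mu$ is the common starting point. By Theorem 1, their joint law is within $(B+1)n^{-a}$ of the ideal one. So, given the data, the total variation distance between the actual and ideal laws of the outputs has $\mu$-mean at most $(B+1)n^{-a}$. This distance is at most 1, and Cauchy–Schwarz gives the stated bound on its $\mu'$-mean. ∎
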